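\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Learning Smoothed Automata with Local Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic finite automata are hard to learn from uniformly random labeled
strings, yet automata with random transitions were recently shown to be
learnable in polynomial time. We study the smoothed problem that lies between
the two. An adversary picks an automaton with $n$ states over $k$ letters, and
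each transition is then redrawn at random with probability $\sigma$. We show
that for every fixed $k^{-1/2}<\sigma<1$, the statistical-query complexity of
this problem is $n^{\Theta(\log\log n)}$. The upper bound comes from a
layerwise algorithm that runs in this time. Its analysis shows that smoothing
creates \emph{local correlations}: every state can be isolated by correlating
with simple tests of the input, however slowly the automaton mixes. The lower
bound holds for every $k\ge2$ and every $0<\sigma<1$. Thus, even when $99\%$ of
the transitions are random, no polynomial-time statistical-query algorithm
learns the automaton.
\end{abstract}

\section{Introduction and Motivation}

Learning a deterministic finite automaton from labeled strings is hard in the
worst case. Under cryptographic assumptions, this is true even for uniformly
distributed strings \cite{DV}. Whether \emph{random} automata are easier was a
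long-standing question \cite{AEKR,FR}, and Cheng \cite{Cheng} recently gave a
polynomial-time learner for them. However, a random automaton has none of the
structure of a designed one. Smoothed analysis \cite{ST} suggests the next
question: \emph{does every automaton become easy to learn once a constant
fraction of its transitions is randomized?} To our knowledge, this question has
been open.

To see why randomization might help, consider the two-state automaton that
computes parity. No short window of a long input says anything about the current
state. Now redirect one transition, so that the letter $0$ always leads to the
even state. A learner that sees this letter knows where the automaton is, and
can study the rest of the computation separately. Malach and Shalev-Shwartz
\cite{MS} identified a similar effect in tree-structured circuits: when the
gates are correlated with the label, the circuit can be learned one layer at a
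time. We use their idea of \emph{local correlation} to study smoothed automata.

The main obstacle is that an automaton reuses its transitions. A piece with
about $\log n$ states can survive the smoothing untouched, and can hold the
computation for a very long time, or forever. The adversary can also direct most
transitions into a few states. So a smoothed automaton need not mix rapidly, and
its state distribution can be far from that of a random automaton.

We show that the surviving pieces rule out polynomial-time learning with
statistical queries, at every smoothing rate $\sigma<1$. We then give an
algorithm whose running time, $n^{O(\log\log n)}$, matches this lower bound up
to the constant in the exponent. It works for every initial automaton when
$k\sigma^2>1$. This covers $\sigma\ge0.71$ for binary strings, and any fixed
$\sigma>0$ for a large enough constant alphabet. The analysis is built on a
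signed average of words that follows two runs through the random transitions.
Every other run cancels in this average unless it merges with one of the two,
so we never need to understand what the other runs do.

\section{Related Work}

\textbf{Hardness of learning automata.} Automata are learnable with membership
and equivalence queries \cite{Ang}, but are cryptographically hard to learn from
examples alone \cite{KV,DV}. Parities give statistical-query lower bounds
\cite{Kearns,BFJ}, which extend to random automata under adversarial input
distributions \cite{AEKR}. Giapitzakis et al.\ \cite{GFNL} construct $N!$ nearly
uncorrelated semiautomata with $N$ states over an alphabet of polynomial size.
Our lower bound also uses a family of factorial size. It needs only two letters,
and is embedded so that the hardness survives smoothing.

\textbf{Random and smoothed instances.} Freund et al.\ \cite{Freund} learn
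automata with arbitrary transitions and random labels, given the labels along a
random walk. Angluin and Chen \cite{AC} learn random automata when the final
state is revealed. The closest result to ours is that of Cheng \cite{Cheng},
which needs only one label per word. Random automata are the endpoint $\sigma=1$
of our model, where we do not improve on polynomial time. Kalai, Samorodnitsky
and Teng \cite{KST} study smoothed learning in which the input distribution is
perturbed. We perturb the target.

\textbf{Layerwise and spectral algorithms.} Layerwise learning from label
correlations is analyzed for circuits in \cite{MS} and for random hierarchy
models in \cite{RDKL}. Our layer update is a spectral step, as in
\cite{HKZ,RLP}. The sweep over the layers and its error analysis follow the
tensor-train SVD \cite{Ose} and its sketched variant \cite{Hur}. Our
contribution is the choice of tests, and the proof that they suffice.

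\textbf{Proof techniques.} Cancelling paths by exchanging their tails is due to
Lindstr\"om and to Gessel and Viennot \cite{Lin,GV}. Here the exchange also
modifies the random automaton. We count paths by their coincidences in the
manner of Broder and Shamir \cite{BS}. Merging states to accumulate weight is
familiar from the road coloring problem \cite{Fri}.

\section{Problem Setting}

An automaton has states $Q=[n]$, alphabet $\Sigma=\{0,\dots,k-1\}$, a transition
function $Q\times\Sigma\to Q$, a start state $q_0$ and labels
$\phi:Q\to\{\pm1\}$. We call a pair $(p,a)\in Q\times\Sigma$ a transition. Let
$\delta^0$ be the transition function of an arbitrary \emph{base} automaton. In
its \emph{$\sigma$-smoothing} $\delta$, each transition is independently
\emph{redrawn} with probability $\sigma$. A redrawn transition gets an
independent uniform target in $Q$, and the others follow $\delta^0$.

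We write $pw$ for the state that $\delta$ reaches from $p$ on the word $w$.
Vectors in $\mathbb R^Q$ are rows, $e_p$ is a standard basis vector, and $P_w$
is the matrix with $e_pP_w=e_{pw}$. Note that $\|zP_w\|_1\le\|z\|_1$.

The learner sees examples $(x,y)$, where $x\in\Sigma^m$ and $y=\phi(q_0x)$. It
is given neither $\delta^0$ nor $\delta$. The letters $x_i\sim D_i$ are
independent with known laws. We call this product distribution
\emph{$\Delta$-non-degenerate} if $D_i(a)\ge\Delta$ for all $i,a$. Let $\mu_i$
be the law of the state $q_0x_{\le i}$. A \emph{statistical query} with
tolerance $\tau$ returns the mean of a given function of $(x,y)$ with values in
$[-1,1]$, up to error $\tau$. Such a query can be answered from
$O(\tau^{-2}\log(1/\beta))$ fresh examples, with failure probability $\beta$.

Fix integers $T$ and $\ell$. A \emph{basic test} reads one interval of $x$, and
is the indicator of one of the following events:
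\begin{itemize}
\item The interval spells a given word of length at most $T$.
\item The interval, of any length, is accepted by a given automaton with at most
$\ell$ states.
\end{itemize}
Let $\cT_i$ be the set of products of two basic tests whose intervals lie in
$\{1,\dots,i\}$. Empty intervals are allowed, so $\cT_i$ contains the constant
$1$ and the basic tests themselves. We have
$|\cT_i|\le(m+1)^4k^{O(T)}\ell^{O(k\ell)}$.

Our hypothesis is a network of width at most $n$ with one layer per letter.
Layer $i$ computes a feature vector $\psi_i$ of the suffix $x_{>i}$.
Algorithm~\ref{alg} trains the layers in turn, starting from the end of the
string. Each layer keeps the features whose total squared correlation with the
products $yh(x)$, $h\in\cT_i$, is largest.

\begin{algorithm}[h]
\caption{Layerwise Correlation Maximization}\label{alg}
\begin{algorithmic}
\STATE Let $\psi_m\equiv1$
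\FOR{$i=m-1,\dots,0$}
\STATE Let $\chi_i(av)=D_{i+1}(a)^{-1/2}\,e_a\otimes\psi_{i+1}(v)$, for
$a\in\Sigma$ and $v\in\Sigma^{m-i-1}$
\STATE Estimate the matrix $C_i$ with rows
$\E[y\,h(x)\,\chi_i(x_{>i})]$, $h\in\cT_i$, by $\hat C_i$
\STATE Let the columns of $U_i$ be the top $\min(n,\dim\chi_i)$ right singular
vectors of $\hat C_i$
\STATE Let $\psi_i=\chi_iU_i$
\ENDFOR
\STATE Estimate $\E[y\,\psi_0(x)]$ by $\hat u$, and return
$x\mapsto\operatorname{sign}\langle\hat u,\psi_0(x)\rangle$
\end{algorithmic}
\end{algorithm}

Running time counts arithmetic operations, and singular value decompositions are
treated as exact.

\section{Main Results}\label{sec:main}

For $h\in\cT_i$, let $c_i(h)=\E[h(x)\,e_{q_0x_{\le i}}]$ be the vector of
correlations between the test and the states at time $i$. We say that
$z\in\mathbb R^Q$ is \emph{$(B,\zeta)$-visible at time $i$} if there are
coefficients $\beta_h$ with
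\[
\sum_{h\in\cT_i}|\beta_h|\le B,\qquad
\Big\|z-\sum_{h\in\cT_i}\beta_hc_i(h)\Big\|_1\le\zeta .
\]
The following is our counterpart of the local correlation assumption of
\cite{MS}.

\begin{assumption}[LCA]
For every $0\le i\le m$ and every state $p$, the vector $\mu_i(p)e_p$ is
$(B,\zeta)$-visible at time $i$.
\end{assumption}

\begin{theorem}\label{thm:lca}
Let $\epsilon\in(0,1)$, and suppose that LCA holds with $B\ge1$ and
$\zeta\le\epsilon/(4mn)$. Then Algorithm~\ref{alg} can be run with statistical
queries so that it returns a hypothesis with error at most $\epsilon$. The
running time, the number of queries and the inverse tolerance are polynomial in
$B,m,n,k,|\cT_m|$ and $1/\epsilon$.
\end{theorem}

Our main result is that smoothing produces LCA with $\ell=O(\log n)$ and
$T=O(\log n\log\log n)$. This gives the following guarantee.

\begin{theorem}\label{thm:upper}
Fix $k\ge2$ and $\sigma\in(0,1]$ with $k\sigma^2>1$. Fix also $\Delta>0$ and an
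integer $\alpha\ge1$. For every base transition function on $n$ states, the
following holds with probability $1-o(1)$ over the smoothing. For all $q_0$ and
$\phi$, every $m\le n^\alpha$ and every $\Delta$-non-degenerate product
distribution, Algorithm~\ref{alg} returns a hypothesis with error at most
$n^{-\alpha}$. The running time, the number of queries and the inverse tolerance
are $n^{O(\log\log n)}$.
\end{theorem}

The $o(1)$ term is uniform over base automata. Answering the queries from
samples gives a learner that uses $n^{O(\log\log n)}$ random examples and time.

All proofs are in the appendix, and we outline this one here. Take two runs that
read the same word, use only redrawn transitions, and end at two given states
$q,q'$ in some order. Give the word a sign according to this order. Exchanging
the targets of the two transitions used at one step flips the sign, and leaves
the probability of the automaton unchanged. A third run does not notice the
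exchange unless it uses one of these transitions. Hence the signed average of
the words maps \emph{any} state distribution to nearly a multiple of
$e_q-e_{q'}$. The multiple is the difference between the masses that the two
runs collect, up to a factor of two. If it is small, both runs are heavy, and we
merge them into a heavier one. This can happen only $O(\log\log n)$ times. So
$e_q-e_{q'}$ is visible, and we obtain the other states by moving this pair
around.

\subsection{Superpolynomial Cost is Necessary}

There are $n^{\Theta(\log\log n)}$ automata with $\Theta(\log n)$ states, and
Algorithm~\ref{alg} tries all of them as tests. The next result shows that a
cost of this order cannot be avoided.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and $\sigma\in(0,1)$ there are $c>0$ and an integer $\alpha$
for which the following holds. Let the inputs be uniform of length $m=n^\alpha$.
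Consider any algorithm that makes at most $n^{c\log\log n}$ statistical queries
with tolerance at least $n^{-c\log\log n}$. There is a base automaton with $n$
states, and a valid way to answer the queries, such that the algorithm has error
at least $\frac12-o(1)$ with probability $1-o(1)$ over the smoothing and its own
coins.
\end{theorem}

The base automaton contains many copies of one closed piece with $\Theta(\log n)$
states. Smoothing opens an exit in almost all of them, but a long run ends up in
a copy that has no exit. The label is therefore computed by the adversary's own
piece.

\begin{corollary}
For fixed $k\ge2$ and $k^{-1/2}<\sigma<1$, learning $\sigma$-smoothed automata
from uniform strings of polynomial length has statistical-query complexity
$n^{\Theta(\log\log n)}$.
\end{corollary}

\section{Automata that Satisfy LCA}

We first list three properties of the transitions that imply LCA, and then show
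that smoothed automata have them. Throughout, $\ell$ and $t$ are of order
$\log n$, $t$ is even, and $n$ is sufficiently large.

\subsection{Sufficient Conditions}\label{sec:conditions}

Call a state \emph{open} if at least $\ell$ states are reachable from it, and
\emph{confined} otherwise. Confined states lead only to confined states. An
\emph{ancestor} of $p$ is a state from which $p$ is reachable, including $p$
itself. The properties refer to a state $\rho$ and to three distinct states
$o,q,q'$. Let $X=\{\rho\}\cup\{\rho a:a\in\Sigma\}$.

\begin{property}\label{p:paths}
The state $\rho$ is open, and reaches $o$ within $\ell$ steps. Every open state
reaches $\rho$ within $2\ell$ steps. Every state either is reachable from $\rho$
within $2\ell$ steps, or has fewer than $\ell$ ancestors.
\end{property}

\begin{property}\label{p:pair}
For every $s\ge10t$ and all $p,p'\in X$, possibly equal, some word $v$ of length
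$s$ satisfies $(qv,q'v)=(p,p')$.
\end{property}

A \emph{track} of length $s$ is a triple $\gamma=(w,p_0,p_0')$ with
$w\in\Sigma^s$, such that the runs on $w$ from $p_0$ and from $p'_0$ use only
redrawn transitions and together visit $2s+2$ distinct states. We call these its
first and second runs. Let $\cW=\cW(o,q,q')$ be the set of tracks of length $t$
whose first run starts at $o$ and whose set of end states is $\{q,q'\}$. Put
$\sgn(\gamma)=1$ if the first run ends at $q$, and $\sgn(\gamma)=-1$ otherwise.

A state $r$ \emph{meets} a run of $\gamma$ at time $j$ if the run on $w$ from $r$
is at the same state as that run at time $j$. For $b=1,2$, let $Z_b(r)$ count the
tracks in $\cW$ for which $r$ meets run $b$ at some time $j<t/2$. Define
\[
\Lambda=\frac1{|\cW|}\sum_{\gamma\in\cW}\sgn(\gamma)P_w,\qquad
\kappa_b=\frac{Z_b}{|\cW|}.
\]

\begin{property}\label{p:filter}
The set $\cW$ is nonempty, $\|\kappa_2\|_2\le t^{23}/\sqrt n$, and every state
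$r$ satisfies
\[
\Big\|e_r\Lambda-\tfrac12\big(\kappa_1(r)-\kappa_2(r)\big)(e_q-e_{q'})\Big\|_1
\le n^{-K}.
\]
\end{property}

Here $K$ is a constant parameter. The first lemma shows that a short prefix
prevents the two terms $\kappa_1$ and $\kappa_2$ from cancelling.

\begin{lemma}\label{lem:signal}
Assume Properties~\ref{p:paths}--\ref{p:filter}. There is
$T_1=O(\log n\log\log n)$ such that for every distribution $\nu$ with mass $R>0$
on open states, there are a word $u$ with $|u|\le T_1$ and a number
$\omega\ge R/(4n)$ satisfying
$\|\nu P_u\Lambda-\omega(e_q-e_{q'})\|_1\le n^{-K}$.
\end{lemma}

\begin{lemma}\label{lem:visible}
Assume Properties~\ref{p:paths}--\ref{p:filter} with $K=4\alpha+8$, and let
$T=T_1+11t+2\ell$. For every start state, every length $m$ and every
$\Delta$-non-degenerate product distribution, LCA holds with
$B=n^{O(\log\log n)}$ and $\zeta=n^{-2\alpha-2}$.
\end{lemma}

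\subsection{Smoothed Automata}\label{sec:smoothed}

Let $\lambda=k\sigma^2$. This is the expected number of letters on which two
given states both have a redrawn transition. When $\lambda>1$, the number of
tracks grows exponentially with their length, whatever the base automaton is.

\begin{lemma}\label{lem:smoothed}
Fix $k,\sigma$ with $\lambda>1$, and an integer $K\ge1$. There are
$\ell,t=\Theta(\log n)$ such that for every base automaton, with probability
$1-o(1)$ some states $\rho,o,q,q'$ satisfy
Properties~\ref{p:paths}--\ref{p:filter}.
\end{lemma}

\section{Discussion}

For statistical-query learners, smoothed automata are harder than polynomial at
every rate $\sigma<1$. When $k\sigma^2>1$, the cost is of the same order in the
exponent as enumerating the pieces that smoothing can leave intact. Local
correlations take care of the rest of the automaton.

Two questions remain. Our upper bound does not cover $k\sigma^2\le1$, where the
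expected number of tracks no longer grows and a proof would have to use the
adversary's transitions too. Our lower bound concerns statistical queries, and
does not exclude a faster algorithm that uses individual noiseless examples, as
Gaussian elimination does for parities.

\appendix

\section{Proof of Theorem~\ref{thm:lca}}

Inner products of functions are taken under the input distribution. By backward
induction, the coordinates of each $\chi_i$ and each $\psi_i$ are orthonormal.

We first describe the estimates. A coordinate of $\chi_i$ has second moment $1$,
so clipping it to $[-L,L]$ changes the corresponding entry of $C_i$ by at most
$1/L$. After division by $L$, one query with tolerance $L^{-2}$ estimates the
clipped entry within $1/L$. Take $L=16Bmn\sqrt{kn|\cT_m|}/\epsilon$. Then
\[
\|\hat C_i-C_i\|_{\rm op}\le\eta:=\epsilon/(8Bmn),
\]
and in the same way $\|\hat u-\E[y\psi_0]\|_2\le\eta$.

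Let $f_{i,p}(v)=\phi(pv)$ for $v\in\Sigma^{m-i}$. Let $V_i\subseteq W_i$ be the
spans of the coordinates of $\psi_i$ and of $\chi_i$, and put
\[
E_i=\sum_p\mu_i(p)\dist^2(f_{i,p},V_i).
\]
Then $E_m=0$. Conditioning on the first letter gives
$\dist^2(f_{i,p},W_i)=\sum_aD_{i+1}(a)\dist^2(f_{i+1,pa},V_{i+1})$. Let $F$ be
the matrix with rows $F_p=\E[f_{i,p}\chi_i]$, and let $\Pi=I-U_iU_i^\top$.
Bessel's inequality gives $\|F_p\|_2\le1$, and by Pythagoras' theorem
\begin{equation}\label{eq:step}
E_i=E_{i+1}+\sum_p\mu_i(p)\|F_p\Pi\|_2^2 .
\end{equation}

The prefix and the suffix are independent, so row $h$ of $C_i$ is $c_i(h)F$. In
particular $C_i$ has rank at most $n$. Hence
$\|\hat C_i\Pi\|_{\rm op}\le\eta$ and $\|C_i\Pi\|_{\rm op}\le2\eta$. Using the
coefficients given by LCA,
\[
\mu_i(p)\|F_p\Pi\|_2\le\zeta+\sum_h|\beta_h|\,\|c_i(h)F\Pi\|_2
\le\zeta+2B\eta\le\frac{\epsilon}{2mn}.
\]
Since $\|F_p\Pi\|_2\le1$, equation~(\ref{eq:step}) yields $E_0\le\epsilon/2$.
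The classification error is at most
$\E(y-\langle\hat u,\psi_0\rangle)^2\le E_0+\eta^2\le\epsilon$. \qed

\section{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:smoothed} and~\ref{lem:visible}, with probability $1-o(1)$
LCA holds simultaneously for all start states, lengths and distributions. Both
$B$ and $|\cT_m|$ are $n^{O(\log\log n)}$, and
$\zeta=n^{-2\alpha-2}\le n^{-\alpha}/(4mn)$. Apply Theorem~\ref{thm:lca}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The pieces.} Let $N=3g+1$ be the largest integer of this form with
$(1-\sigma)^{2kN}\ge n^{-1/20}$, so $N=\Theta(\log n)$. Consider the
permutations $\pi$ of $\mathbb Z_N$ that fix $0$ and split the other elements
into $3$-cycles. Their number is $D=(3g)!/(3^gg!)=n^{\Theta(\log\log n)}$.

The piece $G_\pi$ has states $(j,b)\in\mathbb Z_N\times\{\pm1\}$, with label $b$.
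Letter $0$ maps $(j,b)$ to $(j+1,b)$. Letter $1$ maps $(0,b)$ to $(0,-b)$, and
maps $(j,b)$ to $(\pi(j),b)$ when $j\ne0$. The other letters act as the
identity. The piece is strongly connected.

Let $\pi\ne\pi'$, and run $G_\pi$ and $G_{\pi'}$ on the same word from states
$(j,b)$ and $(j',b')$. A word of length at most $N$ makes $j\ne j'$: if they are
equal, rotate to a point where $\pi$ and $\pi'$ differ, and read $1$. Once
$j\ne j'$, each word $0^i\,111\,0^{N-i}$ with $0\le i<N$ fixes $(j,j')$. It
flips $bb'$ when $i\equiv-j$, and preserves $bb'$ when $i\not\equiv-j,-j'$.
After padding with zeros, we have two words of length $2N+3$ with the same
effect on $(j,j')$ and opposite effects on $bb'$. Their contributions to the
mean of $bb'$ cancel. By induction on the number of blocks of length $2N+3$,
after a uniform word of length $s$ and from any pair of states,
\begin{equation}\label{eq:decor}
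|\E[bb']|\le\big(1-2k^{-(2N+3)}\big)^{\lfloor s/(2N+3)\rfloor}.
\end{equation}

\emph{The base automaton.} Place $\lfloor n^{1/10}/(2N)\rfloor$ copies of $G_\pi$
on a fixed set $Q_1$ of states. Call the remaining states free. Give them the
label $1$ and independent uniform transitions into $Q$, and start at a free
state. After smoothing, the free transitions are still independent and uniform.
Let $\Omega$ denote these random choices together with those of the smoothing.
We use the same $\Omega$ for all $\pi$, and write $f_\pi$ for the resulting
target. The following events depend only on $\Omega$, and each has probability
$1-o(1)$.
\begin{enumerate}
\item At least $n^{1/25}$ copies are intact, meaning that none of their
transitions is redrawn. Indeed, the copies are intact independently, each with
probability at least $n^{-1/20}$.
\item No redrawn transition out of $Q_1$ lands in $Q_1$. The expected number of
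such transitions is at most $kn^{-4/5}$.
\item Every set of $s$ free states, $1\le s\le n/\log n$, has more than $s/10$
free out-neighbors outside itself. For an absolute constant $C$, the failure
probability is at most
\[
\sum_s\binom ns\binom n{\lfloor s/10\rfloor}
\Big(\frac{1.1s+n^{0.1}}n\Big)^{2s}
\le\sum_s\Big[C\Big(\frac ns\Big)^{1.1}\Big(\frac{s+n^{0.1}}n\Big)^2\Big]^s.
\]
The bracket is $O(n^{-0.7})$ for $s\le n^{0.1}$, and $O((\log n)^{-0.9})$
otherwise.
\item No breadth-first search through free states examines
$\lfloor n/\log n\rfloor$ transitions without entering an intact copy. Given the
first event, each examined transition enters one with probability at least
$n^{1/25-1}$. Take a union bound over the starting states.
\end{enumerate}
Fix such an $\Omega$. By events 3 and 4, every free state reaches an intact copy
within $O(\log n)$ steps. By event 2 and strong connectivity, every state of a
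damaged copy reaches a free state within $2N$ steps. So from any state, a
uniform word of length $O(\log n)$ enters an intact copy with probability at
least $n^{-O(1)}$. For a large constant $\alpha$, the run is therefore in an
intact copy at time $\lfloor m/2\rfloor$, except with probability $e^{-n}$.
Increasing $\alpha$ if necessary, (\ref{eq:decor}) gives
$|\E[f_\pi f_{\pi'}]|\le3e^{-n}\le1/D$ for all $\pi\ne\pi'$.

\emph{The queries.} We finish with the usual argument \cite{BFJ,Szo}. The Gram
matrix of the functions $f_\pi$ has norm at most $2$. Hence
$\sum_\pi\E[hf_\pi]^2\le2$ for every $h:\Sigma^m\to[-1,1]$. With
$\tau=D^{-1/4}$, at most $2\sqrt D$ permutations satisfy $|\E[hf_\pi]|>\tau$.

Write each query as $h_0(x)+yh_1(x)$, and answer $\E[h_0]$ whenever this is
valid. Fix the coins of the algorithm, and consider the execution in which all
answers have this form. If it makes at most $D^{1/4}$ queries, then for all but
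a $4D^{-1/4}$ fraction of the permutations, every answer is valid and the output
has correlation at most $\tau$ with $f_\pi$. So for a uniform $\pi$, the error
is at least $(1-\tau)/2$ with probability $1-o(1)$. By averaging, the same holds
for some fixed choice of $\pi$ and of the free base transitions.
\end{proof}

\section{Proofs of Section~\ref{sec:conditions}}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
We extend $u$ in rounds, maintaining a number $V$ such that $\nu P_u$ has mass
at least $V$ on a single open state. Initially $u$ is empty and $V=R/n$. The
total mass on open states never exceeds $R$, so always $V\le R$.

At the start of a round, append at most $3\ell$ letters that move this state to
$o$, using Property~\ref{p:paths}. Let $\nu'=\nu P_u$. Since $\kappa_1(o)=1$, we
have $\langle\nu',\kappa_1\rangle\ge V$. If
$\langle\nu',\kappa_2\rangle\le V/2$, we stop. Property~\ref{p:filter} then gives
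the claim with
$\omega=\frac12\langle\nu',\kappa_1-\kappa_2\rangle\ge V/4\ge R/(4n)$.

Otherwise $\langle\nu',\kappa_2\rangle>V/2$, and there are two ways to increase
$V$.
\begin{itemize}
\item For some track in $\cW$, the states that meet its second run have mass
more than $V/2$. Its word therefore moves mass at least $3V/2$ to $\{q,q'\}$. By
Property~\ref{p:pair}, another $10t$ letters move all of this mass to the open
state $\rho$.
\item A state $r$ with $\kappa_2(r)>0$ reaches $q$ or $q'$. It then reaches
$\rho$, so it is open. Let $V'$ be the largest mass of an open state under
$\nu'$. By Cauchy--Schwarz, $V/2<\sqrt{RV'}\,t^{23}/\sqrt n$. Thus
$V'>V^2/V_*$, where $V_*=4Rt^{46}/n$.
\end{itemize}
Choosing the better option replaces $v=V/V_*$ by $\max(3v/2,v^2)$. Initially
$v=1/(4t^{46})$, and always $v\le n$. After $O(\log t)$ rounds we have $v\ge2$,
and at most $O(\log\log n)$ squarings can follow. Each round appends at most
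$3\ell+11t$ letters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
Let $\theta=\zeta/2$, and let $i_*$ be the first time at which the mass of open
states is below $\theta$. Put $i_*=\infty$ if there is no such time. We first
show that for $i\le i_*$, every $\mu_i(p)e_p$ is $(B_0,\zeta_0)$-visible using
only basic tests, where
\[
B_0=n+1+4n^2\Delta^{-T}/\theta,\qquad \zeta_0=4n^{2-K}/\theta .
\]

\emph{Times $i\le T$.} The vector $\mu_i(p)e_p$ is the sum of $c_i(h)$ over the
indicators $h$ of the words of length $i$ that lead from $q_0$ to $p$. There are
at most $k^T\le\Delta^{-T}$ of them.

\emph{Times $T<i\le i_*$.} Apply Lemma~\ref{lem:signal} to $\nu=\mu_{i-T}$,
which has mass at least $\theta$ on open states. Let
$s=T-|u|-t\ge10t+2\ell$. If $h$ indicates that the last $T$ letters of
$x_{\le i}$ spell $z$, then $c_i(h)=\E[h]\,\nu P_z$ and $\E[h]\ge\Delta^T$.
Expanding $\omega^{-1}\nu P_u\Lambda P_v$ therefore shows that for every
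$v\in\Sigma^s$,
\begin{equation}\label{eq:edge}
e_{qv}-e_{q'v}\ \text{ is }\
\big(4n\Delta^{-T}/\theta,\ 4n^{1-K}/\theta\big)\text{-visible at time }i.
\end{equation}

For any length $s'$, let $\mathcal G_{s'}$ be the graph on $Q$ with edges
$\{qv,q'v\}$, $v\in\Sigma^{s'}$. Let $X_j$ be the set of states reachable from
$X$ within $j$ steps. We claim that $X_j$ lies in one component of
$\mathcal G_{s'}$ whenever $s'\ge10t+j$. For $j=0$ this follows from
Property~\ref{p:pair}. Suppose that $X_j$ lies in one component of
$\mathcal G_{s'-1}$. Then for each letter $a$, its image $X_ja$ lies in one
component of $\mathcal G_{s'}$. That component contains $\rho a$, and so contains
$X$. As $X_{j+1}=X\cup\bigcup_aX_ja$, the claim follows.

Let $Y$ be the set of states reachable from $\rho$ within $2\ell$ steps. By the
claim, for $p,p'\in Y$ the vector $e_p-e_{p'}$ is a signed sum of at most $n$
vectors from~(\ref{eq:edge}). A state $r\notin Y$ has fewer than $\ell$
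ancestors. These ancestors and one rejecting sink form an automaton that
recognizes the event $q_0x_{\le i}=r$. So $\mu_i(r)e_r=c_i(h)$ for a basic test
$h$. Finally, for $p\in Y$,
\[
\mu_i(Y)e_p=c_i(1)-\sum_{r\notin Y}\mu_i(r)e_r
+\sum_{p'\in Y}\mu_i(p')(e_p-e_{p'}).
\]
Since $\mu_i(p)\le\mu_i(Y)$, this gives the required bounds.

\emph{Times $i>i_*$.} Let $v$ be the part of $x$ in positions $i_*+1,\dots,i$.
Then
\[
\mu_i(p)e_p=\sum_r\mu_{i_*}(r)\,e_rA_r,\qquad
A_r=\E\big[\mathbf 1\{rv=p\}P_v\big].
\]
The open states $r$ contribute less than $\theta$ in $\ell_1$ norm. For a
confined $r$, the indicator $h_r=\mathbf 1\{rv=p\}$ is a basic test. By
independence, $c_i(hh_r)=c_{i_*}(h)A_r$ for every basic test $h$ on the first
$i_*$ letters. The matrix $A_r$ does not increase $\ell_1$ norms. Substituting
the representations at time $i_*$ shows that $\mu_i(p)e_p$ is
$(nB_0,\,n\zeta_0+\theta)$-visible. Our choice of $K$ gives
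$n\zeta_0\le\theta$.
\end{proof}

\section{Proofs of Section~\ref{sec:smoothed}}

Let $t=2\lceil A\log n\rceil$, where $A$ is a large constant depending only on
$k,\sigma,K$. In particular we take $\lambda^t\ge n^{10}$. All estimates are
uniform over base automata.

\subsection{Counting Tracks}

A \emph{candidate} of length $s$ consists of a word of length $s$ and two
sequences of $s+1$ states, all distinct. It is \emph{present} if these sequences
are the runs of a track on that word. This has probability $(\sigma/n)^{2s}$, so
the expected number of tracks of length $s$ is at most $n^2\lambda^s$.

An \emph{exploration} $(F,V)$ consists of a set $F$ of transitions whose status
and targets have been revealed, possibly adaptively, and the set $V$ of their
endpoints. Given the exploration, the other transitions keep their original law.
We call it \emph{tame} if the redrawn transitions in $F$ form at most $t^3$
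simple paths, where each state of $V$ counts as a path of length zero.

\begin{lemma}\label{lem:tame}
An exploration consisting of at most one track of length at most $2t$ and $O(1)$
other transitions is tame. After we also reveal the run of a given state on a
given word of length $t$, it is tame except with probability $n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Let $J$ be the sum over $V$ of $\max(\text{in-degree}-1,0)$ in the graph of
revealed redrawn transitions. A simple path is determined by its last state, its
length, and a choice of one incoming transition at each state that has one. So
there are at most $|V|^22^J$ simple paths, and $|V|=O(t)$. Initially $J=O(1)$.
During the run, $J$ grows only when a newly revealed redrawn transition lands in
$V$. This happens $j$ or more times with probability at most $(O(t^2)/n)^j$.
Take $j=\lfloor\frac12\log_2t\rfloor$.
\end{proof}

Given an exploration, a \emph{contact} of a track is a maximal segment of one of
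its runs whose states are in $V$ and whose transitions are in $F$. A contact may
be a single state. The \emph{pattern} of the track lists, for each contact, its
run, its starting time and its path. A step is \emph{shared} if at least one of
its two transitions is in $F$.

\begin{lemma}\label{lem:count}
Given an exploration, the expected number of tracks of length $s$ that have a
given pattern, with $b$ contacts and $u$ shared steps, is at most
$n^{2-b}\lambda^{s-u}$. If the exploration is tame and $s\le2t$, the expected
number with at least $b$ contacts and at least $u$ shared steps is at most
$2n^2(t^5/n)^b\lambda^{s-u}$.
\end{lemma}

\begin{proof}
Suppose that the contacts contain $g\le2u$ transitions, and hence $g+b$ states.
There are at most $n^{2s+2-g-b}$ choices for the other states, and $k^{s-u}$ for
the other letters. Each resulting candidate is present with probability
$(\sigma/n)^{2s-g}$. Multiplying gives the first bound. In the tame case there
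are at most $(2(s+1)t^3)^b\le t^{5b}$ patterns with $b$ contacts. Summing over
the number of contacts gives the second bound.
\end{proof}

\subsection{Cancellation}

Fix a state $r$ and a track $\gamma$ of length $t$. The \emph{follower} is the
run from $r$ on the word of $\gamma$, stopped when it first meets a run of
$\gamma$. A step of $\gamma$ is \emph{blocked} if the follower uses one of its
two transitions, at any time. The track is \emph{shadowed} if at least $t/5$
steps are blocked.

\begin{lemma}\label{lem:shadow}
For large enough $A$ and every $r$, the expected number of shadowed tracks is at
most $\lambda^tn^{-K-8}$.
\end{lemma}

\begin{proof}
Choose a uniformly random candidate, with word $w$, and condition on its being
present. Call its states and transitions \emph{planted}. It suffices to show
that it is shadowed with probability at most $n^{-K-10}$. Generate the rest of
the automaton as follows. Mark every transition independently with probability
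$\sigma$, and treat the marked unplanted transitions as redrawn. Assign their
targets, in the order in which the follower first uses them, from independent
uniform states $z_1,\dots,z_t$. Put $z_0=r$.

For a state $p$, let $\mathcal B(p)$ be the set of states that the base automaton
reaches from $p$ on contiguous subwords of $w$, including the empty word. Then
$|\mathcal B(p)|\le t^2$. Call a planted state \emph{exposed} if it lies in some
$\mathcal B(z_i)$, or in $\mathcal B(p')$ for a different planted state $p'$.
Given $w$ and the $z_i$, draw the planted states one at a time. Each is exposed
by some $z_i$ or by an earlier state with probability at most $4t^3/n$. The same
holds in the reverse order. So, with $J=K+11$, there are fewer than $2J$ exposed
states except with probability $2(t^5/n)^J$.

Suppose that the follower is at an unexposed planted state $p$. Since its last
redrawn transition, or since its start, it has moved as the base automaton does.
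By the definition of exposure, there must be such a last transition, and it must
be the planted transition into $p$. Consequently, the planted states visited
before the meeting time form segments of the two runs, each consisting of one
exposed state followed by unexposed ones.

Now suppose that the track is shadowed and that fewer than $2J$ states are
exposed. At least $t/5$ planted states are visited before the meeting time. So
one run contains consecutive unexposed visited states $p_a,\dots,p_{a+L}$, where
$L=\lfloor t/(20J)\rfloor$ and the index is the time in that run. Trace the
follower backward from a visit to $p_{a+L}$. We find a time $j_a$ at which it is
at $p_a$, and after which its next $L$ redrawn transitions are exactly the
planted ones leading to $p_{a+L}$. Let $j_i$ be the time at which these bring it
to $p_i$. It has not met the run, so $j_i\ne i$.

Fix the run, the numbers $a$ and $j_a$, and all the planted states. Define a
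virtual walker that starts at $p_a$ at time $j_a$, in stage $a$. In stage $i$ it
follows $\delta^0$, until it reads the letter $w_{i+1}$ while at $p_i$. It then
moves to $p_{i+1}$ and enters stage $i+1$. On the event above it coincides with
the follower. So for each $a\le i<a+L$ it enters stage $i$ at a time $j_i<t$ with
$j_i\ne i$, and
\begin{equation}\label{eq:pass}
w_{j_i+1}=w_{i+1}\quad\text{or}\quad(p_i,w_{j_i+1})\text{ is unmarked}.
\end{equation}
The walk up to this time and the earlier instances of~(\ref{eq:pass}) involve
only letters with index at most $\max(i,j_i)$, and no marks at $p_i$. Given
them, the two letters in~(\ref{eq:pass}) differ with probability $1-1/k$. Hence
(\ref{eq:pass}) holds with conditional probability at most $1-\sigma/2$.

In total, the track is shadowed with probability at most
$2(t^5/n)^J+2(t+1)^2(1-\sigma/2)^L$. For large $A$ this is at most $n^{-K-10}$.
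\end{proof}

\begin{lemma}\label{lem:cancel}
For large enough $A$, with probability $1-o(1)$, all distinct $o,q,q'$ and all
$r$ satisfy
\[
\Big\|\sum_{\gamma\in\cW}\sgn(\gamma)e_{rw}
-\tfrac12\big(Z_1(r)-Z_2(r)\big)(e_q-e_{q'})\Big\|_1\le\lambda^tn^{-K-2}.
\]
\end{lemma}

\begin{proof}
Fix $o,q,q',r$. If $r$ meets a run of $\gamma$, then
\[
\sgn(\gamma)e_{rw}=\pm\tfrac12(e_q-e_{q'})+\tfrac12\sgn(\gamma)(e_q+e_{q'}),
\]
with the plus sign for the first run and the minus sign for the second. So the
vector to be bounded is $\sum_{\gamma\in\cW}\sgn(\gamma)\Phi(\gamma)$, where
$\Phi(\gamma)=\frac12(e_q+e_{q'})$ if $r$ meets a run before time $t/2$, and
$\Phi(\gamma)=e_{rw}$ otherwise. Lemma~\ref{lem:shadow} bounds the contribution
of the shadowed tracks. Let $S$ be the sum over the unshadowed ones. Then
\begin{equation}\label{eq:square}
\E\|S\|_2^2=\E\sum_{\gamma,\tilde\gamma\ \rm unshadowed}
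\sgn(\gamma)\sgn(\tilde\gamma)\langle\Phi(\gamma),\Phi(\tilde\gamma)\rangle .
\end{equation}

Let $F$ consist of the transitions of $\tilde\gamma$ and those of the whole run
from $r$ on the word of $\tilde\gamma$. Call a step $j<t/2$ of $\gamma$
\emph{available} if it is unblocked and neither of its transitions is in $F$. If
there is an available step, take the first one, and exchange the targets of its
two transitions. This operation has the following effects.
\begin{itemize}
\item The new automaton has the same probability, since both transitions are
redrawn.
\item The triple $\gamma$ is still a track in $\cW$. Its two runs exchange their
tails, so its sign flips. The unordered pair of states at each time is
unchanged, and so is the pair of transitions at each step.
\item The follower of $\gamma$, its meeting time and the blocked steps are
unchanged. If the meeting time is at least $t/2$, the run from $r$ continues
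along later steps of $\gamma$, whose targets are unchanged. So $\Phi(\gamma)$ is
unchanged in every case.
\item The runs of $\tilde\gamma$, the run from $r$ on its word, and the set $F$
are unchanged.
\end{itemize}
In particular, the first available step stays the same. The operation is
therefore an involution that preserves probability and negates the summand
in~(\ref{eq:square}). All terms with an available step cancel.

In the remaining terms, at least $t/2-1-t/5\ge t/4$ steps of $\gamma$ are shared
with $F$. Condition on a candidate for $\tilde\gamma$ being present, and reveal
$F$. There are never more than $n^2k^t=n^{O(1)}$ tracks. So by
Lemmas~\ref{lem:tame} and~\ref{lem:count}, the expected number of such $\gamma$
is at most $2n^2\lambda^{3t/4}+1$. Hence $\E\|S\|_2^2\le3n^4\lambda^{7t/4}$, and
$\E\|S\|_1\le2n^{5/2}\lambda^{7t/8}$.

For large $A$, the norm in the lemma thus has expectation at most
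$\lambda^tn^{-K-7}$. Apply Markov's inequality and a union bound over the at
most $n^4$ choices of states.
\end{proof}

\subsection{Choosing the Special States}

Fix a constant $d$, and let $M=k^d$. We find $\rho,o,q,q'$ in a copy of the
following letter-labeled tree $H$. It has a root $\rho$ with a complete $k$-ary
tree of outgoing transitions of depth $d+1$. In addition, each
$p\in X=\{\rho\}\cup\rho\Sigma$ has $2M$ new predecessors
$y_{p,1},\dots,y_{p,M}$ and $y'_{p,1},\dots,y'_{p,M}$, which move to $p$ on the
letter $0$. Define
\[
S_0=\{(\rho0v,\rho1v):v\in\Sigma^d\},\qquad
S_{p,p'}=\{(y_{p,i},y'_{p',i}):i\le M\}.
\]
Each of these sets consists of $M$ disjoint pairs.

In the \emph{planted model}, we map the vertices of $H$ to $Q$ by a uniformly
random injection, and condition on the edges of $H$ being redrawn transitions.

\begin{lemma}\label{lem:plant}
The laws of the automaton, together with its set of redrawn transitions, in the
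original and planted models have total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Let $N_H$ count the injections under which all edges of $H$ are redrawn
transitions. The planted law has density $N_H/\E N_H$. As $H$ is a tree,
$\E N_H=\Theta(n)$. Disjoint copies appear independently. Two copies that share
$v\ge1$ states share at most $v-1$ transitions, so the expected number of
overlapping pairs is $O(n)$. Thus $\operatorname{Var}N_H=O(n)$, and the density
tends to $1$ in $L^2$.
\end{proof}

The next three lemmas are stated in the planted model, with the injection fixed.
Constants in terms $O(1/M)$ depend only on $k$ and $\sigma$, while terms $o(1)$
may also depend on $d$.

\begin{lemma}\label{lem:bfs}
There is $\ell=\Theta(\log n)$, independent of $d$, such that with probability
$1-O(1/M)-o(1)$, Property~\ref{p:paths} holds for every
$o\in\rho\Sigma^{d+1}$.
\end{lemma}

\begin{proof}
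Since $k\sigma>1$, we can fix $c,\beta>0$ with
$k\sigma(1-(k+1)c)\ge1+2\beta$.

Search forward along redrawn transitions, generation by generation, starting
from $\rho\Sigma^{d+1}$. Discard states of $H$ and states already found. Suppose
that fewer than $cn$ states have been found, counting $H$, and that the current
generation has size $g$. Each of its $kg$ transitions finds a new state with
conditional probability at least $\sigma(1-(k+1)c)$. So the next generation
dominates a binomial variable with mean at least $(1+2\beta)g$. By Chebyshev's
inequality, it has size at least $(1+\beta)g$ except with probability $O(1/g)$.
These failure probabilities sum to $O(1/M)$. After $O(\log n)$ generations we
thus obtain a generation $G$ of size $\Omega(n)$ whose outgoing transitions are
unrevealed. In particular, $\rho$ is open.

Reveal all transitions except those out of $G$. For a state $p$, search backward
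from $p$ along revealed transitions, stopping once $\ell$ states are found. If
$\ell$ states are found, a transition out of $G$ enters them except with
probability $(1-\sigma\ell/n)^{|G|}$. This is at most $n^{-2}$ when
$\ell/\log n$ is a large constant. If fewer are found, then either a transition
out of $G$ enters them, or they are all the ancestors of $p$. A union bound
proves the last assertion of Property~\ref{p:paths}.

For the paths into $\rho$, start afresh and search backward from
$\{y_{\rho,i}:i\le M\}$. For each state outside $H$ that has not been found, ask
whether it has a redrawn transition into the current generation, of size $g$.
Given the earlier answers, these events are independent, and each has
probability at least $1-(1-\sigma g/n)^k\ge(1-kc)k\sigma g/n$. So the expected
growth factor is again at least $1+2\beta$. Except with probability $O(1/M)$,
after $O(\log n)$ generations we reach a generation $G'$ of size $\Omega(n)$
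about which no question has been asked.

Now search forward from a state $p$, stopping when we reach a state of some
generation or have expanded $\ell$ states. Each expanded state outside $H$
points into $G'$ with conditional probability at least $\sigma|G'|/n$. So the
probability that $p$ is open and the search misses all generations is at most
$(1-\sigma|G'|/n)^{\ell-|H|}\le n^{-2}$. Take a union bound over $p$.
\end{proof}

\begin{lemma}\label{lem:connect}
With probability $1-O(1/M)-o(1)$, there are $o\in\rho\Sigma^{d+1}$ and
$(q,q')\in S_{\rho0,\rho1}$ such that Property~\ref{p:pair} holds and
$|\cW(o,q,q')|\ge\lambda^t/(3n)$.
\end{lemma}

\begin{proof}
Fix $p,p'\in X$ and $s\in[t,2t]$. Let $Y$ count the tracks of length $s$ from a
pair in $S_0$ to a pair in $S_{p,p'}$ whose interior states avoid $H$. Counting
candidates gives $\E Y=(1-o(1))M^2\lambda^s/n^2$.

Condition on one such candidate $\tilde\gamma$ being present, and apply
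Lemma~\ref{lem:count} to the tame exploration formed by $H$ and $\tilde\gamma$.
Tracks with all steps shared contribute at most $2n^2$, and tracks with at least
five contacts contribute at most $2t^{25}\lambda^s/n^3$. Both terms are
$o(\E Y)$. Every other counted track has exactly four contacts, one at each
endpoint. If all four are single states, there are at most $M^2$ patterns, which
contribute at most $M^2\lambda^s/n^2$.

The start states have no outgoing edge in $H$, and the end states have no
incoming edge in $H$. So a contact of positive length is an initial or final
segment of a run of $\tilde\gamma$. The track then has the same start pair or
the same end pair as $\tilde\gamma$, which leaves at most $2M$ choices of
endpoints. The pattern is determined by the endpoints and the four contact
lengths. These tracks therefore contribute at most
\[
2M\,\frac{\lambda^s}{n^2}\sum_{l_1,\dots,l_4\ge0}\lambda^{-\max_il_i}
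=O(1/M)\,\E Y .
\]
It follows that $\E Y^2\le(1+O(1/M)+o(1))(\E Y)^2$. So $Y\ge\E Y/2$ except with
probability $O(1/M)+o(1)$, uniformly in $s$.

The same calculation applies to tracks of length $t$ from
$(\rho0\Sigma^d)\times(Q\setminus H)$ to $S_{\rho0,\rho1}$. Now three endpoints
lie in $H$, the mean is $(1-o(1))M^2\lambda^t/n$, and tracks with at least four
contacts are negligible. With the same probability bound, one of the $M^2$
choices of $o$ and $(q,q')$ has at least $\lambda^t/(3n)$ tracks.

It remains to prove Property~\ref{p:pair}. A track counted by $Y$ gives a word of
length $s+d+1$ that takes $(\rho0,\rho1)$ to $(p,p')$. By a union bound and
Markov's inequality, the following both hold except with probability
$O(1/M)+o(1)$. First, such a word exists for $s=t$ and all $p,p'\in X$. Second,
it exists for $(p,p')=(\rho0,\rho1)$ and all but $t/10$ values of $s\in[t,2t]$.
Call a word that fixes $(\rho0,\rho1)$ a loop.

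Each integer in $[2.5t,3.5t]$ has at least $0.4t$ representations as
$(s+d+1)+(s'+d+1)$ with $s,s'\in[t,2t]$, and at most $0.2t$ of these use a
missing value. So it is the length of a loop. Concatenating loops gives every
length from $7.5t$ on. To go from $(q,q')$ to $(p,p')$ in any prescribed number
of steps that is at least $10t$, read $0$, then a loop of suitable length, and
then the word of length $t+d+1$.
\end{proof}

\begin{lemma}\label{lem:spread}
With probability $1-o(1)$, all distinct $o,q,q'\in H$ satisfy
$\|Z_2\|_2\le t^{22}\lambda^tn^{-3/2}$.
\end{lemma}

\begin{proof}
Fix $o,q,q'$ and a state $r$. We claim that given any tame exploration $(F,V)$
that contains $H$,
\begin{equation}\label{eq:Z}
\E[Z_2(r)\mid F]\le t^{21}\lambda^t/n^2 .
\end{equation}
By Lemma~\ref{lem:count}, tracks with at least four contacts contribute at most
$2t^{20}\lambda^t/n^2$. Tracks with at least $t/2$ shared steps contribute at
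most $2n^2\lambda^{t/2}\le\lambda^t/n^2$. Every other track in $\cW$ has exactly
three contacts, at $o$, $q$ and $q'$, each of length less than $t/2$. So the
first $t/2$ states of its second run lie outside $V$. Denote this tuple of states
by $I$. To be counted by $Z_2(r)$, the track must have the run from $r$ visit
$I$.

Fix the pattern, the word and the states of the candidate outside $I$. Condition
on $F$ and on the transitions of the candidate that leave these fixed states.
Whether a run visits $I$ does not depend on the transitions out of $I$. So this
event is independent of the remaining $t/2$ transitions of the candidate. The
run from $r$ has at most $t+1$ states, so it visits at most a fraction
$(t/2)(t+1)/n\le t^2/n$ of the $n^{t/2}$ tuples $I$. The count in the proof of
Lemma~\ref{lem:count} therefore gains a factor $t^2/n$. There are at most
$t^{15}$ patterns, so these tracks contribute at most $t^{17}\lambda^t/n^2$. This
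proves~(\ref{eq:Z}).

Taking $F=H$ in~(\ref{eq:Z}) bounds $\E Z_2(r)$. To bound the second moment,
condition on a candidate being present and reveal the run from $r$ on its word.
This decides whether the candidate is counted. By Lemma~\ref{lem:tame}, we may
apply~(\ref{eq:Z}) again, except on an event that contributes
$n^{O(1)}n^{-\omega(1)}$ in total. Hence $\E Z_2(r)^2\le2t^{42}\lambda^{2t}/n^4$.
Sum over $r$, and apply Markov's inequality to each of the $O(1)$ triples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smoothed}]
By Lemma~\ref{lem:plant}, the conclusion of Lemma~\ref{lem:cancel} also holds
with probability $1-o(1)$ in the planted model. Take $o,q,q'$ from
Lemma~\ref{lem:connect}. That lemma gives Property~\ref{p:pair}, and
Lemma~\ref{lem:bfs} gives Property~\ref{p:paths}. Dividing the bounds of
Lemmas~\ref{lem:cancel} and~\ref{lem:spread} by $|\cW|\ge\lambda^t/(3n)$ gives
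Property~\ref{p:filter}.

By Lemma~\ref{lem:plant} again, suitable states exist in the original model with
probability $1-O(1/M)-o(1)$. Neither this event nor the parameters $\ell,t$
depend on $d$. Since $M=k^d$ can be arbitrarily large, the probability is
$1-o(1)$.
\end{proof}

\end{document}
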